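# The exact cost of a universal random variate generator for sums of lattice random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generation of a sum of $n$ iid lattice random variables when only three things are available: a black-box generator of the summand, its mean, and a finite set containing its support. The output must be exact for every law compatible with this information. Suppose that the set is an interval of integers with the mean in its interior. If the law is aperiodic and the mean is an integer, the least possible expected number of calls is asymptotic to $\kappa\sqrt n$, with an explicit constant $\kappa$. If the law is aperiodic and the mean is not an integer, a power of $\log n$ suffices. If the law is periodic, $n$ calls are needed. A single algorithm attains these rates for each fixed law as $n\to\infty$. The classification is obtained in every dimension, with $\kappa$ the Gaussian mean of an explicit convex function. The construction is asymptotic and is not intended for moderate $n$.

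**1. Introduction.** Barabesi and Pratelli (2012) give a universal generator for integer-valued random variables (r.v.'s) with known characteristic function, and they recommend it for sums of iid r.v.'s. Their motivating example is a compound law, whose representation as a sum they set aside because the sum is hard to generate. This raises a basic question. If a generator of one summand is at hand, how many times must a universal algorithm call it in order to produce an exact copy of a sum of $n$ summands?

When the law of the summand is known analytically, the multinomial method and rejection methods based on local limit theorems may run in bounded expected time (Devroye, 1986, 1988). They do not apply when the summand is the output of a simulation, although its range may then be obvious and its mean may follow from symmetry or from a conservation law. Learning a sum (Daskalakis *et al.*, 2013) and sample amplification (Axelrod *et al.*, 2020) deal with unknown laws, but approximately. A square-root saving for random walks is known in quantum computing (Apers and Sarlette, 2019), in a different model.

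Exact simulation from samples is the subject of the theory of Bernoulli factories (Keane and O'Brien, 1994, Nacu and Peres, 2005, Huber, 2016). Its multiparameter versions are developed by Niazadeh *et al.* (2021), Paes Leme and Schneider (2023) and Paes Leme and Niazadeh (2026). To our knowledge, the optimal cost of a sum has not been determined there.

The present paper determines this cost. For instance, let the unknown law be centered, aperiodic and supported in $\{-K,\dots,K\}$, with variance $\sigma^2$. Then the optimal expected number of calls is asymptotic to

$$\sigma\sqrt{\frac{n}{2\pi}}\left(\frac1{\mathrm E[X^+]+P(X<0)}+\frac1{\mathrm E[X^-]+P(X>0)}\right).$$

The algorithm receives no lower bound on the variance and no information on shape or smoothness, and it remains exact for degenerate and periodic laws. The square root is entirely the price of exactness, since an error smaller than any power of $1/n$ can be achieved with a power of $\log n$ calls. The reason is that an exact generator may return a point only after seeing enough steps to show that the point can be reached. We prove that, to first order, this is the only obstruction for aperiodic laws.

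The paper is organized as follows. Section 2 introduces the model and proves the lower bounds. Section 3 constructs the generator which attains them. Section 4 evaluates the constant for integer-valued r.v.'s and for nearest-neighbour walks, and Section 5 contains the conclusions.

**2. The model and the lower bounds.** A subset of $\mathbb Z^d$ is called *periodic* if it lies in a coset of a proper subgroup of $\mathbb Z^d$, and *aperiodic* otherwise. The same terms are applied to a law according to its support, so that degenerate laws are periodic. Let $A\subset\mathbb Z^d$ be finite and aperiodic, and let $\mu$ be an interior point of its convex hull. Any nontrivial problem takes this form after discarding unusable points and changing coordinates.

Let $\mathcal P$ be the polytope of the probability functions (p.f.'s) on $A$ with mean $\mu$. A *universal generator* is a randomized algorithm which knows $n$, $A$ and $\mu$, and obtains iid values $X_1,X_2,\dots$ from an unknown $p\in\mathcal P$, one per call. For every $p\in\mathcal P$, it must halt almost surely and return a r.v. $Y$ with p.f. $p^{*n}$. The number of calls is denoted by $N$.

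The vertices of $\mathcal P$ are called *types*. They form a finite set $\mathcal T$, with $t$ elements. Since $\mathcal P$ contains a p.f. with full support, each point of $A$ is in the support of some type. For $\theta\in\mathbb R^d$, let

$$H_\theta(\tau)=\max_{x:\,\tau(x)>0}\langle\theta,x-\mu\rangle,\qquad g_\theta(x)=\min_{\tau\in\mathcal T:\,\tau(x)>0}H_\theta(\tau).$$

Thus $g_\theta(x)$ is the length of a step in direction $\theta$ whose existence is guaranteed once $x$ has been seen. The directions in which the law may degenerate form the set

$$\Theta=\{\theta\neq0:\ H_\theta(\tau)=0\text{ for some }\tau\in\mathcal T\}.$$

We have $H_\theta(\tau)\ge0$, with equality exactly when $\tau$ is supported in $\mu+\theta^\perp$. Hence $\Theta=-\Theta$ and $g_\theta(x)\ge\langle\theta,x-\mu\rangle^+$.

Let $p\in\mathcal P$ be aperiodic. Then $v_p(\theta)=\mathrm E_p[g_\theta(X)]$ is bounded below by a positive multiple of the Euclidean norm $|\theta|$. If $Z$ is a centered Normal vector with the covariance matrix of $p$, let

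$$\gamma_p(z)=\sup_{\theta\in\Theta}\frac{\langle\theta,z\rangle}{v_p(\theta)},\qquad \kappa(p)=\mathrm E[\gamma_p(Z)],$$

with $\gamma_p\equiv0$ if $\Theta$ is empty. The function $\gamma_p$ is nonnegative, positively homogeneous and Lipschitz, and $\kappa(p)>0$ if and only if $\Theta\ne\emptyset$.

Part (i) of the first result is a directional form of the necessary condition of Keane and O'Brien (1994).

**Result 1.** For every universal generator and every $p\in\mathcal P$, the following statements hold.

(i) Almost surely, $\sum_{i\le N}g_\theta(X_i)\ge\langle\theta,Y-n\mu\rangle$ for all $\theta\in\Theta$.

(ii) If $p$ is aperiodic, then $\liminf_n \mathrm E_p[N]/\sqrt n\ge\kappa(p)$.

(iii) If $p$ is periodic, then $\mathrm E_p[N]\ge n$.

**Proof.** Under $q\in\mathcal P$, the probability of reading exactly $x_1,\dots,x_k$ and returning $y$ has the form $a(x_1,\dots,x_k;y)\prod_i q(x_i)$, where $a$ does not depend on $q$.

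(i) Fix $\theta\in\Theta$. For $0<\varepsilon<1$, let $q_\varepsilon\in\mathcal P$ be proportional to $\sum_\tau\varepsilon^{H_\theta(\tau)}\tau$. The normalizing constant lies in $[1,t]$. Hence, for some $c>0$ independent of $\varepsilon$,

$$c\,\varepsilon^{g_\theta(x)}\le q_\varepsilon(x)\le t\,\varepsilon^{\langle\theta,x-\mu\rangle}.$$

Exactness under $q_\varepsilon$ gives

$$a(x_1,\dots,x_k;y)\,c^k\varepsilon^{\sum_i g_\theta(x_i)}\le q_\varepsilon^{*n}(y)\le(t|A|)^n\varepsilon^{\langle\theta,y-n\mu\rangle}.$$

Letting $\varepsilon\to0$ proves the inequality for each run with $a>0$.

(ii) We may assume $\Theta\neq\emptyset$. For a nonempty finite set $\Theta_0\subset\Theta$ and $\varepsilon>0$, let

$$W=\max_{\theta\in\Theta_0}\ \sup_{k\ge0}\Big(\sum_{i\le k}\frac{g_\theta(X_i)}{v_p(\theta)}-(1+\varepsilon)k\Big).$$

These random walks have bounded steps and negative drift, so $\mathrm E[W]$ is finite, and it does not depend on $n$. By (i),

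$$(1+\varepsilon)N+W\ge\max_{\theta\in\Theta_0}\frac{\langle\theta,Y-n\mu\rangle}{v_p(\theta)}.$$

Take expectations and divide by $\sqrt n$. The vector $(Y-n\mu)/\sqrt n$ is bounded in $L^2$ and converges in law to $Z$. The claim follows by letting $n\to\infty$, then $\varepsilon\to0$, and then letting $\Theta_0$ increase to a dense subset of $\Theta$.

(iii) Assume $\mathrm E_p[N]<\infty$. Let $\Gamma$ be the smallest coset containing $\operatorname{supp}p$, let $r\in\mathcal P$ have full support, and set $b=r(A\setminus\Gamma)>0$. Each point of $\Gamma$ is an affine combination of points of $\operatorname{supp}p$. In $r-p$, replace each atom in $\Gamma\setminus\operatorname{supp}p$ by such a combination. The resulting signed measure $\rho$ has zero mass and zero first moment.

For small $\varepsilon$, the p.f. $q=p+\varepsilon\rho$ is in $\mathcal P$. It satisfies $q\le(1+c\varepsilon)p$ on $\operatorname{supp}p$, and its remaining mass $\varepsilon b$ lies outside $\Gamma$. By considering sums with exactly one term outside $\Gamma$, we get

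$$P_q(Y\notin\operatorname{supp}p^{*n})\ge n\varepsilon b(1-\varepsilon b)^{n-1}.$$

By exactness under $p$, such an output requires reading a value outside $\operatorname{supp}p$. Fix $h>0$, and split according to whether the first such value occurs within $\lfloor h/\varepsilon\rfloor$ calls. The probability of reading one is then at most

$$e^{ch}\big(\varepsilon b\,\mathrm E_p[N]+P_p(N>\lfloor h/\varepsilon\rfloor)\big).$$

The last probability is $o(\varepsilon)$. Divide by $\varepsilon b$, let $\varepsilon\to0$ and then $h\to0$. $\square$

Neither the mean nor the finite set can be dispensed with. Let $d=1$ and let $p$ be nondegenerate with finite support. If exactness is required for all laws on $A$, take an exponential tilt $q\ne p$ of $p$, and let $I$ be the Kullback-Leibler divergence of $p$ from $q$. The divergence between the outputs is $nI$, and by Wald's identity the divergence between the runs is $\mathrm E_p[N]I$. Thus $\mathrm E_p[N]\ge n$. If exactness is required for all finitely supported laws with mean $\mu$, the proof of (iii) gives the same bound, with $\rho$ equal to a unit mass at a remote point compensated on $\operatorname{supp}p$.

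**3. The proposed method.** The generator draws a very accurate candidate at little cost. It then reads values until the inequality of Result 1(i) holds with a small margin. On a rare event it draws a large sample and repairs the error. This is an acceptance-complement scheme (Kronmal and Peterson, 1981), and the repair uses conditioning on sample counts, as in Nacu and Peres (2005) and Łatuszyński *et al.* (2011). The main difficulty is to prove that the complement is nonnegative for every sample.

In what follows, $c$ and $C$ are positive constants depending only on $A$ and $\mu$, which may change from line to line. We assume $n\ge n_0(A,\mu)$, since for smaller $n$ the generator may simply add $n$ values. We set

$$\ell=\lceil\log n\rceil,\qquad m=\ell^3,\qquad M=n^5,\qquad \eta=e^{-\ell^8}.$$

For a vector $w$ indexed by $\mathcal T$, let $p_w=\sum_\tau w_\tau\tau$. The local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 22) implies that, for aperiodic $p\in\mathcal P$ and all large $j$,

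$$p^{*j}(z)>0\quad\text{for all }z\in\mathbb Z^d\text{ with }|z-j\mu|\le\sqrt j.\tag{1}$$

First, we attach a type to a value which has already been read. The construction iterates the classical decomposition of a centered law into two-point laws. For other factories returning a vertex of a polytope, see Niazadeh *et al.* (2021).

**Result 2.** There is a procedure which, for every $p\in\mathcal P$, receives $X\sim p$, makes at most $C$ further calls on average, and returns a type $T$ such that $P(X=x\mid T)=T(x)$. In particular, the law $w$ of $T$ satisfies $p_w=p$.

**Proof.** We construct random p.f.'s $\nu_0,\dots,\nu_d$, each ranging over a finite set which does not depend on $p$. The law of $X$ given $\nu_j$ will be $\nu_j$, and the first $j$ coordinates of the mean of $\nu_j$ will be those of $\mu$. Let $\nu_0$ be the unit mass at $X$.

At stage $j$, let $\xi(\nu)$ be the $j$-th coordinate of the mean of $\nu$, minus $\mu_j$. The r.v. $\xi=\xi(\nu_{j-1})$ is centered, and its nonzero values have modulus in some interval $[c,C]$. If $\xi=0$, set $\nu_j=\nu_{j-1}$. Otherwise, generate independent copies $\nu'$ of $\nu_{j-1}$ until one is accepted. A copy is accepted with probability $|\xi(\nu')|/C$ if $\xi(\nu')$ and $\xi$ have opposite signs, and is rejected otherwise. Set

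$$\nu_j=\frac{|\xi(\nu')|\,\nu_{j-1}+|\xi|\,\nu'}{|\xi(\nu')|+|\xi|}.$$

Since $\mathrm E[\xi^+]=\mathrm E[\xi^-]$, an ordered pair $(\alpha,\alpha')$ with opposite signs occurs with probability

$$P(\nu_{j-1}=\alpha)P(\nu_{j-1}=\alpha')\,|\xi(\alpha')|/\mathrm E[\xi^+].$$

Hence $\nu_j$ is the conditional mean of $\nu_{j-1}$ given the unordered pair, and it has the required properties. The expected number of copies is $C\,P(\xi\ne0)/\mathrm E[\xi^+]\le2C/c$, or zero if $\xi\equiv0$. Wald's identity and induction bound the number of calls.

Finally, fix a decomposition $\nu_d=\sum_\tau a_\tau\tau$ with $a_\tau\ge0$, and select $T=\tau$ with probability $a_\tau\tau(X)/\nu_d(X)$. $\square$

The next result provides the candidate. Its proof uses the extraction of a Bernoulli part (McDonald, 1979).

**Result 3.** There is an algorithm which reads at most $2n$ iid types and whose output, whatever their law $w$, is within total variation distance $e^{-\ell^9}$ of $p_w^{*n}$. If $w$ is fixed and $p_w$ is aperiodic, then for all large $n$ it reads at most $2\ell^{70}$ types with probability at least $1-e^{-\ell^9}$.

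**Proof.** Set $\varepsilon=\ell^{-25}$, $s=\ell^{10}$, $L=\lfloor n/\ell^{13}\rfloor$ and $\lambda=\ell^{11}/L$. A *batch* consists of $\ell^{60}$ new types. It is *accurate* if its empirical distribution is within $\varepsilon$ of $w$ in each coordinate. By Hoeffding's inequality, this fails with probability at most $2te^{-2\ell^{10}}$.

From the empirical distribution $\hat w$ of a first batch, compute

$$\bar w=(\hat w-2\varepsilon)^+,\qquad\delta=1-\sum_\tau\bar w_\tau\in[2\varepsilon,2t\varepsilon],\qquad\nu=\frac{p_{\bar w}}{1-\delta}\in\mathcal P.$$

Let $\omega$ be the uniform p.f. on $\{0,1\}^d$. Look for $j\le\ell$ such that $\ell\nu^{*j}$ dominates a translate of $\omega$. If there is none, read $n$ new types, draw a value from each and return the sum, which is exact. If $p_w$ is aperiodic, the batch is accurate and $n$ is large, then $\nu\ge p_w/2$, and $j$ exists by (1).

Suppose now that $j$ exists. For the error analysis we may assume that the first batch is accurate. Then $w'=(w-\bar w)/\delta$ is a probability vector, and $p_w=(1-\delta)\nu+\delta p_{w'}$.

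If $\tilde w$ is the empirical distribution of a new batch, the vector $(\tilde w-\bar w)/\delta$ has mean $w'$ and sum of absolute values at most $2/\delta$. It is a probability vector when the batch is accurate. Draw a type from it if it is nonnegative, and take any type otherwise. This simulates $w'$ with error at most $C\delta^{-1}e^{-2\ell^{10}}$.

Draw the number $k$ of summands with p.f. $p_{w'}$, which is Binomial with parameters $n$ and $\delta$. Group the other summands in blocks of $j$, with fewer than $j$ left over. The law of a block is a mixture which gives weight $1/\ell$ to a translate of $\omega$. Draw the mixture components. Except with probability $2e^{-\sqrt n}$, we have $k\le n/\ell^{24}$ and at least $sL$ blocks select this translate. On the exceptional event, return an arbitrary point. Otherwise, reserve $s$ independent terms with p.f. $\beta=\omega^{*L}$, and generate everything else that comes from $\nu$. It remains to simulate $\beta^{*s}*p_{w'}^{*k}$.

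Let $D=\{x\in\mathbb Z^d:\max_i|x_i-L/2|\le\ell^5\sqrt L\}$. The ratios of consecutive Binomial coefficients give, uniformly for $x\in D$ and $y\in A$,

$$\frac{\beta(x-y)}{\beta(x)}=1+\frac4L\sum_i(x_i-L/2)y_i+O(\ell^{10}/L).$$

A type $\tau$ has the same mean as $\nu$. Therefore, on $D$ we have $|\beta*(\tau-\nu)|\le\lambda\beta/2$ and $\beta/2\le\beta*\nu\le2\beta$. The signed measure

$$\beta_\tau=\beta*\nu+\lambda^{-1}\beta*(\tau-\nu)$$

has mass one and satisfies $0\le\beta_\tau\le3\beta$ on $D$. By Hoeffding's inequality, its variation outside $D$ is at most $Cne^{-\ell^{10}}$. So it is within $Cne^{-\ell^{10}}$ of its normalized restriction $\beta'_\tau$ to $D$. Moreover,

$$\beta*p_{w'}=(1-\lambda)\,\beta*\nu+\lambda\sum_\tau w'_\tau\beta_\tau.\tag{2}$$

Process the $k$ summands in turn. With probability $1-\lambda$, replace the summand by a variate from $\nu$. With probability $\lambda$, simulate $\tau\sim w'$ from a new batch, and replace the summand together with one reserved term by a variate from $\beta'_\tau$. At the end, generate the unused reserved terms and return the total. If the reserved terms run out, return an arbitrary point.

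By (2), each step changes the law of the total by at most $Cne^{-\ell^{10}}$. Since $k\lambda\le2$, the reserved terms run out with probability at most $2^s/s!\le e^{-s}$. All the errors add up to at most $Cn^2e^{-\ell^{10}}\le e^{-\ell^9}$, and at most $s+1$ batches are read. $\square$

The error in Result 3 stays small after conditioning on a large sample.

**Result 4.** Let $u$ be the empirical distribution of $M$ iid types, and let $f$ be a real function of $2n$ of them. Then

$$\max_u|\mathrm E[f\mid u]|\le2\max_w|\mathrm E_w[f]|.$$

**Proof.** The case $t=1$ is trivial. By the formula for sampling without replacement, $\mathrm E[f\mid u]=Q(u)$ for a polynomial $Q$ of degree at most $2n$. Let $\|Q\|$ be the maximum of $|Q|$ on the simplex, attained at $w$.

On a convex body of minimal width $b$, the gradient of a polynomial of degree $k$ is bounded by $4k^2/b$ times its maximum modulus (Wilhelmsen, 1974). Since $\mathrm E_w|u-w|\le M^{-1/2}$, it follows that

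$$|\mathrm E_w[f]|=|\mathrm E_w[Q(u)]|\ge\|Q\|(1-Cn^2M^{-1/2})\ge\|Q\|/2.\qquad\square$$

Now let $(X_i,T_i)$, $i\le M$, be iid pairs as in Result 2, and let $u$ be the empirical distribution of the types. Given $u$, the types are those of $M$ labelled balls drawn in random order, and each ball independently produces a value from its type. This conditional law does not depend on $p$. Let

$$U_u(y)=P(X_1+\dots+X_n=y\mid u),$$

so that $\mathrm E_p[U_u]=p^{*n}$.

A list of $m$ values is called *rich* if each $z\in\mathbb Z^d$ with $|z-\ell\mu|\le\sqrt\ell$ is the sum of exactly $\ell$ of its entries. A point $y\in\mathbb Z^d$ is *certified* if $|y-n\mu|\le\ell\sqrt n$, the list $X_1,\dots,X_m$ is rich, and there is an integer $J\in[0,\ell^2\sqrt n]$ such that, for all $\theta\in\Theta$,

$$\sum_{i=m+1}^{m+J}g_\theta(X_i)\ge\langle\theta,y-n\mu\rangle+|\theta|\sqrt n/\ell,\tag{3}$$

$$\#\{m<i\le m+J:\ \langle\theta,X_i-\mu\rangle\ne0\}\ge J/\ell.\tag{4}$$

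If $\Theta$ is empty, $J=0$ is admissible. Let $\pi_u(y)$ be the probability, given $u$, that $y$ is certified. The following inequality is the key to the method.

**Result 5.** For all $u$ and $y$, we have $U_u(y)\ge\min(\eta,\pi_u(y))$.

**Proof.** Set $z=y-n\mu$ and $n'=n-\ell$. We may assume $\pi_u(y)>0$, so that $|z|\le\ell\sqrt n$. Fix a possible choice $R$ of the first $m$ balls, together with rich values. Let $\pi_R$ be the conditional probability of certification. It suffices to prove $U_u(y)\ge\min(\eta,\pi_R)$ for each such choice.

Let $P'$ refer to drawing the other $M-m$ balls in random order, and let $S'$ be the sum of the first $n'$ centered values $X_i-\mu$. In a draw from the whole urn, the first $n'$ balls avoid $R$ with probability at least $1/2$, and they are then distributed as under $P'$. If $|S'-z|\le\sqrt\ell$, richness provides $\ell$ balls of $R$, with values, which complete the sum to $y$. Thus

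$$U_u(y)\ge\tfrac12(c/M)^\ell\,P'(|S'-z|\le\sqrt\ell).\tag{5}$$

Call a type *frequent* if its proportion among the $M-m$ balls exceeds $\ell^{-3}$, and *rare* otherwise. Let $V$ be the linear span of the vectors $x-\mu$, with $x$ in the support of a frequent type. A frequent type exists, so $V^\perp\setminus\{0\}\subset\Theta$. Call a ball *transversal* if its type is not supported in $\mu+V$. Such a ball has a rare type.

Let $K_j$ be the number of transversal balls among the first $j$. For $0\le k\le\ell^2\sqrt n$, let $E_k$ be the event that at least $k$ transversal balls exist and that the types $\tau_1,\dots,\tau_k$ of the first $k$ of them satisfy

$$\sum_{i\le k}H_\theta(\tau_i)\ge\langle\theta,z\rangle+|\theta|\sqrt n/\ell\quad\text{for all }\theta\in V^\perp.\tag{6}$$

Let $F$ be the event that, among the first $n'$ balls, each frequent type occurs at least $n/(2\ell^3)$ times and the rare types occur at most $n/\ell^{5/2}$ times in all. Chebyshev's and Markov's inequalities for Hypergeometric counts give

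$$P'(F\mid\text{the first }j\text{ balls})\ge1/2\qquad(0\le j\le\ell^3\sqrt n).\tag{7}$$

The event $E_k$ depends only on the relative order of the transversal balls. It is therefore independent of $(F,K_1,K_2,\dots)$.

We claim that

$$U_u(y)\ge e^{-C\ell^7}c^k\,P'(E_k)\,P'(F,\,K_{n'}\ge k).\tag{8}$$

Condition on an ordering in $E_k\cap F\cap\{K_{n'}\ge k\}$. The first $n'$ balls fall into three groups with independent values, which we treat in turn.

The first group consists of the balls of rare type, other than the first $k$ transversal balls. Its centered sum $\xi$ has second moment at most $Cn/\ell^{5/2}$. Hence $|\xi|\le\sqrt n/\ell$ with probability at least $1/2$. Fix such a $\xi$.

The second group consists of the first $k$ transversal balls. Let $\Pi$ be the orthogonal projection on $V^\perp$. The left side of (6) is the support function of $\sum_i\operatorname{conv}\Pi(\operatorname{supp}\tau_i-\mu)$, so this set contains $\Pi(z-\xi)$. By the Shapley-Folkman lemma (Starr, 1969), a point of a sum of convex hulls in $\mathbb R^d$ has a representation in which all but at most $d$ terms belong to the original sets. Hence these balls can take values whose centered sum $\xi'$ satisfies $|\Pi(z-\xi-\xi')|\le C$. They do so with probability at least $c^k$.

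The third group consists of the balls of frequent type. The vector $\zeta=(z-\xi-\xi')-\Pi(z-\xi-\xi')$ lies in $V$, and $|\zeta|\le C\ell^2\sqrt n$. Write

$$\zeta=\sum_{\tau\text{ frequent}}\ \sum_{x\in\operatorname{supp}\tau}e_\tau(x)(x-\mu),\qquad|e_\tau(x)|\le C\ell^2\sqrt n.$$

The constant is uniform because there are finitely many possible sets of frequent types. By subtracting a multiple of $\tau$ from $e_\tau$, we may assume $\sum_xe_\tau(x)=0$.

Let $L_\tau\ge n/(2\ell^3)$ be the number of balls of type $\tau$ in the group. Round the nonnegative vector $L_\tau\tau+e_\tau$ to a vector of counts $a_\tau$ with total $L_\tau$. By Theorem 11.1.4 of Cover and Thomas (2006), with the divergence bounded by the chi-square distance, these counts have Multinomial probability at least

$$(L_\tau+1)^{-|A|}\exp\Big(-\sum_{x\in\operatorname{supp}\tau}\frac{(a_\tau(x)-L_\tau\tau(x))^2}{L_\tau\tau(x)}\Big)\ge e^{-C\ell^7}.$$

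When all these counts occur, $|S'-z|\le C\le\sqrt\ell$. Together with (5), this proves (8).

If $V=\mathbb R^d$, the event $E_0$ is certain. Then (7) and (8) give $U_u(y)\ge e^{-C\ell^7}\ge\eta$.

Suppose that $V\ne\mathbb R^d$. Assume that $y$ is certified with some $J$, and put $k=K_J$. We have $g_\theta(X_i)\le H_\theta(T_i)$, and for $\theta\in V^\perp$ the right side vanishes unless the ball is transversal. So (3) implies $E_k$. Adding (6) for $\theta$ and $-\theta$ gives $k\ge c\sqrt n/\ell$. Finally, (4) gives $J\le\ell k$, whence $K_{\ell k}\ge k$. Therefore

$$\pi_R\le\sum_{c\sqrt n/\ell\,\le\, k\,\le\,\ell^2\sqrt n}P'(E_k)\,P'(K_{\ell k}\ge k).\tag{9}$$

Given the set of the first $n'$ balls, their order is uniform. On $F$, the conditional probability of $K_{\ell k}\ge k$ is zero if $K_{n'}<k$, and otherwise it is at most

$$\binom{K_{n'}}{k}\Big(\frac{\ell k}{n'}\Big)^k\le\Big(\frac{e\ell K_{n'}}{n'}\Big)^k\le\ell^{-k}.$$

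By (7), it follows that

$$P'(K_{\ell k}\ge k)\le2P'(F,\,K_{\ell k}\ge k)\le2\ell^{-k}P'(F,\,K_{n'}\ge k).$$

Inserting this bound and (8) in (9), we obtain

$$\pi_R\le2e^{C\ell^7}U_u(y)\sum_{k\ge c\sqrt n/\ell}(c\ell)^{-k}\le U_u(y).\qquad\square$$

The generator can now be stated. Each pair $(X_i,T_i)$ uses its own calls and is produced only on request. Reading $X_i$ costs one call, and $T_i$ may be completed later by Result 2. Let $G_u(y)$ be the probability, given $u$ and given that line 2 is reached, that line 3 returns $y$. Like $U_u$, this function does not depend on $p$.

```
1. make m calls; if the values are not rich,
        return the sum of n new calls
2. generate Y by Result 3 from the last 2n of T_1,...,T_M
3. if |Y − nμ| ≤ ℓ√n
        read X_1, X_2,... until Y is certified or J reaches its limit
        if Y is certified, return Y with probability 1 − η
4. complete all of T_1,...,T_M and compute u
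   return a variate with p.f. proportional to U_u − G_u
```

**Result 6.** The algorithm is a universal generator. For each fixed $p\in\mathcal P$, as $n\to\infty$:

(i) if $p$ is aperiodic and $\Theta\neq\emptyset$, then $\mathrm E_p[N]\sim\kappa(p)\sqrt n$;

(ii) if $p$ is aperiodic and $\Theta=\emptyset$, then $\mathrm E_p[N]=O(\log^{70}n)$;

(iii) if $p$ is periodic, then $\mathrm E_p[N]\sim n$.

By Result 1, no universal generator has a smaller leading constant for any $p$ in (i) or (iii).

**Proof.** We first check that $G_u\le U_u$. Apply Result 4 to the difference between the conditional probability of $Y=y$ given the last $2n$ types and the convolution of $n$ of these types at $y$. By Result 3,

$$P(Y=y\mid u)\le U_u(y)+2e^{-\ell^9}\le U_u(y)+\eta^2.$$

If $U_u(y)\ge\eta$, then $G_u(y)\le(1-\eta)(1+\eta)U_u(y)\le U_u(y)$. If $U_u(y)<\eta$, then $G_u(y)\le\pi_u(y)\le U_u(y)$ by Result 5.

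Given $u$, line 4 is reached from line 2 with probability $\sum_y(U_u(y)-G_u(y))$. So lines 2–4 return a variate with conditional p.f. $U_u$, and hence with p.f. $p^{*n}$. Line 1 chooses between two exact procedures by means of independent calls. Thus the algorithm is exact, and it halts almost surely by Result 2.

If $p$ is periodic, the sums of $\ell$ values lie in a proper coset. The list in line 1 is then never rich, and $N=n+m$.

Let $p$ be aperiodic. In the rest of the proof, constants may depend on $p$. By (1), for large $n$ a list is rich if it contains each point of $\operatorname{supp}p$ at least $\ell$ times. This fails with probability at most $e^{-c\ell^3}$. By Results 2 and 3, lines 1 and 2 cost $O(\ell^{70})$ expected calls. By Hoeffding's inequality and Result 3, $P(|Y-n\mu|>\ell\sqrt n)\le e^{-c\ell^2}$.

If $\Theta$ is empty, line 3 costs at most $m+o(1)$ expected calls. Otherwise, fix $\varepsilon>0$, condition on a value of $Y$ with $|Y-n\mu|\le\ell\sqrt n$, and let

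$$J^*=\big\lceil(1+\varepsilon)\big(\gamma_p(Y-n\mu)+\varepsilon\sqrt n\big)\big\rceil.$$

For large $n$, we have $J^*\le\ell^2\sqrt n$. Except with probability exponentially small in $\sqrt n$, each $x$ occurs at least $J^*p(x)/(1+\varepsilon)$ times among $X_{m+1},\dots,X_{m+J^*}$. In that case, for all $\theta\in\Theta$,

$$\sum_{i=m+1}^{m+J^*}g_\theta(X_i)\ge\big(\gamma_p(Y-n\mu)+\varepsilon\sqrt n\big)v_p(\theta)\ge\langle\theta,Y-n\mu\rangle+|\theta|\sqrt n/\ell.$$

Condition (4) also holds, since $\operatorname{supp}p$ lies in no hyperplane. By Result 3 and the central limit theorem, line 3 costs at most $((1+\varepsilon)(\kappa(p)+\varepsilon)+o(1))\sqrt n$ expected calls.

In both cases, line 4 is reached with probability at most $e^{-c\ell^2}$ for large $n$. Completing a type given $X_i=x$ costs at most $C/p(x)$ expected calls. So line 4 contributes $O(Me^{-c\ell^2})=o(1)$. This proves (ii). Since $\varepsilon$ is arbitrary, it also proves the upper bound in (i), and Result 1 gives the lower bound. $\square$

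So far, only calls have been counted. With exact real arithmetic and Binomial variates generated in bounded expected time (Devroye, 1986), the whole algorithm takes $O(\sqrt n)$ expected time for fixed aperiodic $p$. Indeed, sums from known laws are generated by the multinomial method, and $\beta'_\tau$ by rejection from $\beta$. Condition (4) involves finitely many subsets of $A$. Condition (3) need only be checked on the generators of finitely many polyhedral cones on which the $g_\theta(x)$ are linear in $\theta$. Finally, given $u$, lines 2 and 3 form a Markov chain whose state consists of a bounded number of counters and partial sums. Hence $G_u$, like $U_u$, is computable in time polynomial in $n$, and this is needed with probability at most $e^{-c\ell^2}$.

**4. Application to integer-valued r.v.'s and to nearest-neighbour walks.** First, let $d=1$ and let $A$ be an interval of integers. The types are the two-point laws with mean $\mu$, together with the unit mass at $\mu$ if $\mu$ is an integer. If $\mu$ is not an integer, $\Theta$ is empty and Result 6(ii) applies to every aperiodic law.

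If $\mu$ is an integer, then $g_1(x)$ equals $x-\mu$ for $x\ge\mu$ and equals $1$ for $x<\mu$. The function $g_{-1}$ is obtained by reflection. For an aperiodic law with variance $\sigma^2$, and with $a=\mathrm E|X-\mu|/2$, it follows that

$$\kappa(p)=\frac{\sigma}{\sqrt{2\pi}}\left(\frac1{a+P(X<\mu)}+\frac1{a+P(X>\mu)}\right).$$

The constant does not depend on the length of the interval. The term $P(X<\mu)$ appears because a value below the mean proves that some value above it exists. Some values of the constant are reported in Table I. In each case the generator knows only the interval and the mean.

**Table I.** Optimal constants $\kappa(p)$ for some laws with integer mean.

| Law of the summand | $\kappa(p)$ |
|---|---|
| Binomial with parameters $2$ and $1/2$ | 1.13 |
| Binomial with parameters $3$ and $1/3$ | 1.14 |
| Binomial with parameters $4$ and $1/2$ | 1.16 |
| Uniform on $\{0,1,2\}$ | 0.98 |
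| $(0.05,0.90,0.05)$ on $\{0,1,2\}$ | 2.52 |

In the same setting, $g_{\pm1}(x)\le|x-\mu|$. Hence Result 1(i) and Wald's identity give, for every $n$ and every universal generator,

$$\mathrm E_p[N]\ge\frac{\mathrm E|X_1+\dots+X_n-n\mu|}{\mathrm E|X-\mu|}.$$

As a second example, let $A=\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_i$ are the unit vectors, and let $\mu=0$. Suppose that the walk moves along axis $i$ with unknown probability $w_i>0$, where $\sum_iw_i<1$. Then $v_p(\theta)=\sum_iw_i|\theta_i|$ and $\gamma_p(z)=\max_i|z_i|/w_i$. Thus

$$\kappa(p)=\mathrm E\Big[\max_i\frac{|Z_i'|}{\sqrt{w_i}}\Big],$$

where the $Z_i'$ are independent standard Normal r.v.'s.

**5. Conclusions and future directions.** Given a generator of the summand, its mean and a finite set containing its support, a lattice sum can be generated exactly with $O(\sqrt n)$ expected calls for each fixed aperiodic law. When the class contains a law supported in a hyperplane, this order is optimal and the leading constant is $\kappa(p)$. For periodic laws, direct summation cannot be improved.

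The upper bounds are not uniform in $p$, and the threshold $n_0$ and the lower-order terms are very large. A version competitive at moderate $n$ would therefore be valuable. The power of the logarithm in Result 6(ii) is not claimed to be optimal. Finally, the remark after Result 1 shows that unbounded summands, such as the down-weighted Sibuya r.v.'s of Barabesi and Pratelli (2012), call for some additional information on the tails. It would be interesting to find the least such information under which the square-root law persists.
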